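\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Parameter-Free Decentralized Zeroth-Order Optimization: A Counterexample, a One-Line Repair, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counterexample and a Repair for D-POEM}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Chen and Rogozin proposed D-POEM, a parameter-free method for decentralized stochastic convex optimization with two-point feedback. Their main theorem asserts the rate $\widetilde{\mathcal O}\bigl(LD\sqrt d/((1-\sigma)\sqrt T)\bigr)$. We show that this theorem is false as stated: on a noiseless problem with three agents and linear objectives, the error stays at least $1/3$ at every horizon. We then prove the asserted rate after changing one line of the method, so that the agents also average their gradient accumulators. The assumptions and the output rule are unchanged. The bound holds in unconditional expectation, has explicit constants, and does not depend on the number of agents. The proof compares every local step with a step of common size, and it needs no exponential martingale inequality.
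\keywords{Zeroth-order optimization \and Parameter-free method \and Decentralized optimization \and Stepsize tracking.}
\end{abstract}

\section{Introduction}
In decentralized zeroth-order optimization, a network of agents minimizes the average of their private objectives. An agent sees noisy values of its own objective and exchanges messages with its neighbors. Tuning a method in this setting is expensive, so one would like the stepsizes and smoothing radii to be chosen automatically.

For a single agent, two-point estimators attain the optimal rate when suitably tuned \cite{duchi,shamir}. The POEM method of Ren and Luo \cite{poem} removes the tuning by means of the distance-over-gradients (DoG) rule of Ivgi, Hinder and Carmon \cite{dog}. Chen and Rogozin \cite{cr} introduced a network version, D-POEM, and stated that it keeps this rate up to a spectral-gap factor.

In D-POEM each agent normalizes its steps by its own past gradients, which reweights the local objectives. This obstruction is known for first-order methods. Chen, Karimi, Zhao and Li \cite{cklz} exhibited it for decentralized Adam, and Huang et al.\ \cite{huang} for adaptive minimax methods. Both papers restore convergence on smooth problems by running consensus on the accumulators. Our counterexample uses the same mechanism, and our repair is the stepsize tracking rule of \cite{huang}. What we add is an analysis for nonsmooth objectives in which both the numerator and the denominator of the stepsize are adaptive and differ between agents. We know of no earlier correction of \cite{cr}.

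Our results are as follows.
\begin{itemize}
\item We disprove the main theorem \cite[Theorem~2]{cr}. No proof of it, simple or otherwise, can therefore be given for the algorithm as printed.
\item We prove its conclusion, under the same assumptions and for the same output rule, when each agent sends one more scalar per round.
\item We simplify the analysis. Doob's inequality replaces the time-uniform concentration bound and its conditioning event. No moment bound on the largest gradient in the network is needed. One elementary lemma controls the disagreement of both the radii and the accumulators.
\end{itemize}

\section{Problem Setup}
The problem, as in \cite{cr}, is
\[
\min_{x\in\X} f(x):=\avg f_i(x),\qquad f_i(x):=\E_{\xi_i}\bigl[F_i(x;\xi_i)\bigr],
\]
and $x^\star$ is a fixed minimizer. Communication is described by a symmetric doubly stochastic matrix $W=(w_{ij})$ supported on the graph. We assume $\sigma:=\|W-J\|_2<1$, where $J:=\frac1n\bm 1\bm 1^\top$.

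\begin{assumption}\label{ass:domain}
The domain $\X\subset\R^d$ is convex and compact. Its diameter is denoted by $D$.
\end{assumption}

\begin{assumption}\label{ass:lip}
Every $F_i(\cdot\,;\xi_i)$ is convex and $L$-Lipschitz on a convex set $\X^+\supseteq\X$ in which all queries lie.
\end{assumption}

\begin{assumption}\label{ass:oracle}
Given $x\in\X$, $\mu>0$ and a unit vector $v$, agent $i$ can evaluate $F_i(x\pm\mu v;\xi_i)$ with one sample $\xi_i$ shared by the two points.
\end{assumption}

For a family $y=(y_1,\dots,y_n)$ of scalars or vectors, we write
\[
\bar y:=\avg y_i,\qquad \|y\|_n^2:=\avg\|y_i\|^2,\qquad (Wy)_i:=\sum_{j=1}^n w_{ij}y_j .
\]
A single scalar or vector is identified with the constant family. Square roots of scalar families, and inequalities between them, are taken entrywise. Mixing preserves the mean and satisfies
\begin{equation}\label{eq:mix}
\|Wy-\bar y\|_n\le\sigma\|y-\bar y\|_n .
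\end{equation}

\section{Method}
Algorithm~\ref{alg} can be run with either of two accumulator rules:
\begin{align}
G_{i,t}&=G_{i,t-1}+\|g_{i,t}\|^2, \tag{local}\label{eq:local}\\
G_{i,t}&=\textstyle\sum_{j}w_{ij}G_{j,t-1}+\|g_{i,t}\|^2. \tag{tracked}\label{eq:tracked}
\end{align}
With the local rule it is D-POEM, whose $\bar r_{i,t}$ we write as $r_{i,t}$. The tracked rule is the repair. Neither version needs to know $L$, $D$, $\sigma$ or the horizon. All transmitted quantities are available at the start of a round, so they fit in one exchange.

\begin{algorithm}[ht]
\caption{D-POEM with local or tracked accumulators}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\X$, $r_\epsilon\in(0,D]$
\State $x_{i,0}\gets x_0$, \ $r_{i,-1}\gets r_\epsilon$, \ $G_{i,-1}\gets r_\epsilon^2$ for every agent $i$
\For{$t=0,1,\dots$, at every agent $i$ in parallel}
\State $\hat r_{i,t}\gets\max\{r_{i,t-1},\|x_{i,t}-x_0\|\}$
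\State Exchange $\hat r_{i,t}$, $x_{i,t}$ and, for the tracked rule, $G_{i,t-1}$ with the neighbors
\State $r_{i,t}\gets\sum_j w_{ij}\hat r_{j,t}$, \quad $z_{i,t}\gets\sum_j w_{ij}x_{j,t}$, \quad $\mu_{i,t}\gets r_{i,t}\sqrt{d/(t+1)}$
\State Draw $v_{i,t}\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $\xi_{i,t}$, independent of each other and of the past
\State $g_{i,t}\gets\frac{d}{2\mu_{i,t}}\bigl(F_i(x_{i,t}+\mu_{i,t}v_{i,t};\xi_{i,t})-F_i(x_{i,t}-\mu_{i,t}v_{i,t};\xi_{i,t})\bigr)v_{i,t}$
\State Compute $G_{i,t}$ by \eqref{eq:local} or \eqref{eq:tracked}
\State $\eta_{i,t}\gets r_{i,t}/\sqrt{G_{i,t}}$, \quad $x_{i,t+1}\gets\Pi_\X(z_{i,t}-\eta_{i,t}g_{i,t})$
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\Pi_\X$ is the Euclidean projection. Dropping the agent index gives a family, such as $g_t=(g_{i,t})_i$, and $\bar x_t,\bar r_t,\bar G_t$ are network means. For a horizon $T\ge1$ we study the same output as \cite{cr}:
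\[
R_t:=\sum_{k<t}\bar r_k,\quad
\tilde x_t:=\frac1{R_t}\sum_{k<t}\bar r_k\bar x_k,\quad
\tau:=\argmax_{1\le t\le T}\frac{R_t}{\bar r_t},\quad
\bar x_{\rm out}:=\tilde x_\tau .
\]
Sums over time start at $0$, and ties go to the smallest index.

\section{Main Result}
The proofs are collected in Appendix~\ref{app}. Theorem~2 of \cite{cr} asserts that, under Assumptions~\ref{ass:domain}--\ref{ass:oracle} and the local rule, a certain event $\Omega_{T,\delta}$ of probability at least $1-\delta$ satisfies
\begin{equation}\label{eq:claim}
\E\bigl[f(\bar x_{\rm out})-f(x^\star)\mid\Omega_{T,\delta}\bigr]
=\widetilde{\mathcal O}\Bigl(\frac{LD\sqrt d}{\sqrt T}+\frac{LD\sqrt d}{(1-\sigma)\sqrt T}\Bigr).
\end{equation}
The notation there suppresses logarithms, a factor $1/(1-\delta)$, and terms of order $1/T$, including one proportional to $r_\epsilon$. We keep this convention. The assertion fails even on a complete graph.

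\begin{theorem}[Counterexample]\label{thm:counter}
Let $n=3$, $d=1$, $W=J$, $\X=[-1,1]$, $x_0=0$, $r_\epsilon\in(0,1]$, and
\[
F_1(x)=3x,\qquad F_2(x)=F_3(x)=-x .
\]
Assumptions~\ref{ass:domain}--\ref{ass:oracle} hold, but every run with the local rule has $f(\tilde x_t)-f(x^\star)\ge1/3$ for all $t\ge1$. Hence \eqref{eq:claim} fails for every choice of $\Omega_{T,\delta}$.
\end{theorem}

The cause is a term missing from the analysis. To isolate it, we compare the local stepsizes with the common stepsize $\eta_k^\circ:=\bar r_k/\sqrt{\bar G_k}$. Define the \emph{stepsize mismatch} and the \emph{consensus error} by
\[
\mathcal M_t:=\sum_{k<t}\frac{\sqrt{\bar G_k}}n\sum_{i=1}^n|\eta_{i,k}-\eta^\circ_k|\,\|g_{i,k}\|,
\qquad E_k:=\|x_k-\bar x_k\|_n .
\]
From now on Assumptions~\ref{ass:domain}--\ref{ass:oracle} are in force, and we abbreviate
\[
\Gamma:=\sqrt{\bar G_{T-1}},\qquad
\lambda:=1+\log\frac D{r_\epsilon},\qquad
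\Lambda:=\lambda+\log\Bigl(1+\frac{TL^2d^2}{r_\epsilon^2}\Bigr).
\]
The first two lemmas hold for both rules, so they also show what remains true for the original method.

\begin{lemma}[Function gap]\label{lem:gap}
There is a random variable $\mathcal N\ge0$ with $\E\mathcal N\le2LD\sqrt{2dT}$ such that, for all $1\le t\le T$,
\[
R_t\bigl(f(\tilde x_t)-f(x^\star)\bigr)\le
\bar r_t\Bigl(3D\Gamma+2\mathcal N+2LD\sqrt{dT}+3L\sum_{k<T}E_k\Bigr)+D\mathcal M_t .
\]
\end{lemma}

\begin{lemma}[Consensus error]\label{lem:cons}
We have $\sum_{k<T}E_k\le D\sqrt{T\Lambda}/(1-\sigma)$.
\end{lemma}

Only the mismatch is left. The radii satisfy $r_{k+1}\ge Wr_k$, and the tracked rule gives the accumulators the same property. This property alone keeps a bounded sequence of families close to its mean.

\begin{lemma}[Scalar mixing]\label{lem:scalar}
Let $0<a\le b$, and let $y_0,\dots,y_K\in[a,b]^n$ satisfy $y_{k+1}\ge Wy_k$ for $k<K$. Then
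\[
\sum_{k=0}^K\bigl\|\sqrt{y_k}-\sqrt{\bar y_k}\bigr\|_n^2\le\frac{2\bar y_K}{1-\sigma}\Bigl(1+\log\frac ba\Bigr).
\]
\end{lemma}

Applying this to the numerator and to the denominator of the stepsize gives the next bound. It is the only place where the repair is needed.

\begin{lemma}[Stepsize mismatch]\label{lem:mismatch}
With the tracked rule, $\mathcal M_t\le7\bar r_t\Gamma\Lambda/(1-\sigma)$ for all $1\le t\le T$.
\end{lemma}

Evaluating Lemma~\ref{lem:gap} at $t=\tau$ now yields the rate.

\begin{theorem}[Convergence rate]\label{thm:rate}
Under Assumptions~\ref{ass:domain}--\ref{ass:oracle}, Algorithm~\ref{alg} with the tracked rule satisfies, for every $T\ge1$,
\begin{equation}\label{eq:rate}
\E\bigl[f(\bar x_{\rm out})-f(x^\star)\bigr]\le
\frac{\lambda\Lambda}{1-\sigma}\Bigl(\frac{26LD\sqrt d}{\sqrt T}+\frac{10Dr_\epsilon}{T}\Bigr).
\end{equation}
Conditionally on any event of probability at least $1-\delta>0$, the same bound holds with an extra factor $1/(1-\delta)$. In particular, \eqref{eq:claim} holds for the tracked rule.
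\end{theorem}

\begin{remark}
The first term in \eqref{eq:rate} dominates the second once $T\ge r_\epsilon^2/(L^2d)$. The logarithms and the $1/T$ term differ from those in the explicit bound claimed in \cite[Proposition~1]{cr}. The rate \eqref{eq:claim} is the same.
\end{remark}

Solving \eqref{eq:rate} for $T$ gives the cost of the method.

\begin{corollary}[Oracle and communication complexity]
With the tracked rule, expected error at most $\varepsilon$ is reached after
\[
\widetilde{\mathcal O}\Bigl(\frac{L^2D^2d}{(1-\sigma)^2\varepsilon^2}+\frac{Dr_\epsilon}{(1-\sigma)\varepsilon}\Bigr)
\]
rounds, each costing one exchange and two function values per agent.
\end{corollary}

\section{Conclusion and Discussion}
D-POEM averages the numerators of its stepsizes but not the denominators, and for this reason it can fail to minimize $f$. Averaging both restores the rate stated in \cite{cr}. The analysis is then the usual one for a common stepsize, plus one mismatch term bounded through Lemma~\ref{lem:scalar}.

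\paragraph{Discussion.}
The counterexample relies on gradients of different sizes at different agents. It does not conflict with the experiments in \cite{cr}, where the data are split i.i.d. We have not determined whether the local rule attains \eqref{eq:claim} when all agents have the same objective. As in \cite{cr}, the output is defined through network means, and the cost of computing it at the end is not counted.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary facts}
Besides Doob's $L^2$ maximal inequality, we use two standard results. Let $v$ and $u$ be uniform on the unit sphere and the unit ball of $\R^d$, respectively.
\begin{itemize}
\item \emph{Smoothing identity} \cite{fkm}. If $\phi:\R^d\to\R$ is Lipschitz and $\mu>0$, then $\phi_\mu(x):=\E\,\phi(x+\mu u)$ is differentiable and $\nabla\phi_\mu(x)=\frac d\mu\E[\phi(x+\mu v)v]$.
\item \emph{Poincar\'e inequality on the sphere.} If $d\ge2$ and $\phi$ is $L$-Lipschitz, then $\operatorname{Var}\phi(v)\le L^2/(d-1)$.
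\end{itemize}
Let $\mathcal F_k$ be generated by the samples drawn before round $k$. Then $x_k,z_k,r_k,\mu_k$ are $\mathcal F_k$-measurable. Put $h_{i,k}:=\E[g_{i,k}\mid\mathcal F_k]$. The next lemma is essentially due to Shamir \cite{shamir}; for the use of the Poincar\'e inequality, see \cite{akhavan}.

\begin{lemma}[Two-point estimator]\label{lem:est}
We have $\|g_{i,k}\|\le Ld$, $\E[\|g_{i,k}\|^2\mid\mathcal F_k]\le2dL^2$, $\|h_{i,k}\|\le L$, and
\[
f_i(x_{i,k})-f_i(x^\star)\le\langle h_{i,k},x_{i,k}-x^\star\rangle+L\mu_{i,k}.
\]
\end{lemma}

\begin{proof}
Replace $F_i(x;\xi)$ by $\inf_{y\in\X^+}\{F_i(y;\xi)+L\|x-y\|\}$. This function is convex and $L$-Lipschitz on $\R^d$ and agrees with $F_i$ on $\X^+$, so the run is unchanged.

Condition on $\mathcal F_k$ and write $x=x_{i,k}$, $\mu=\mu_{i,k}$. For fixed $\xi$, the estimator is $d\,\phi(v)v$ with $\phi(v):=(F_i(x+\mu v;\xi)-F_i(x-\mu v;\xi))/(2\mu)$. On the sphere, $\phi$ is odd, $L$-Lipschitz and bounded by $L$. Hence $\|g_{i,k}\|\le Ld$, which also gives the second moment bound for $d=1$. For $d\ge2$ the second moment is at most $d^2L^2/(d-1)\le2dL^2$.

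By the smoothing identity and the symmetry of $v$, $h_{i,k}=\nabla f_{i,\mu}(x)$. The function $f_{i,\mu}$ is convex and $L$-Lipschitz, and $f_i\le f_{i,\mu}\le f_i+L\mu$. The last two claims follow. \qed
\end{proof}

The following facts hold for both rules. By induction,
\begin{equation}\label{eq:range}
r_\epsilon\le r_{i,k}\le D\quad(k\le T),\qquad
r_\epsilon^2\le G_{i,k}\le r_\epsilon^2+TL^2d^2\quad(k<T).
\end{equation}
Since mixing preserves means,
\begin{equation}\label{eq:means}
\bar r_k\ge\bar r_{k-1},\qquad
\bar r_k\ge\avg\|x_{i,k}-x_0\|,\qquad
\bar G_k=\bar G_{k-1}+\|g_k\|_n^2 .
\end{equation}
Finally, the numbers $\gamma_{i,k}:=\|g_{i,k}\|/\sqrt{G_{i,k}}\in[0,1]$ satisfy
\begin{equation}\label{eq:gamma}
\sum_{k<T}\|\gamma_k\|_n^2\le\Lambda .
\end{equation}
To see this, let $H$ be $G_{k-1}$ or $WG_{k-1}$, according to the rule. Then $\gamma_{i,k}^2=1-H_i/G_{i,k}\le\log G_{i,k}-\log H_i$. By concavity, $\sum_i\log H_i\ge\sum_i\log G_{i,k-1}$. The sum over $k$ therefore telescopes, and \eqref{eq:range} gives \eqref{eq:gamma}.

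\subsection{Function gap}
The weights $\bar r_k$ and the use of summation by parts come from the analysis of DoG \cite{dog}. For $0=c_{-1}\le c_0\le\dots\le c_{t-1}$ and real $U_0,\dots,U_t$,
\begin{equation}\label{eq:abel}
\sum_{k<t}c_k(U_k-U_{k+1})=\sum_{k<t}(c_k-c_{k-1})(U_k-U_t)\le c_{t-1}\max_{k<t}|U_k-U_t| .
\end{equation}

\begin{proof}[of Lemma~\ref{lem:gap}]
Define
\[
A_k:=\avg\langle g_{i,k},z_{i,k}-x^\star\rangle,\qquad
\zeta_k:=\avg\langle h_{i,k}-g_{i,k},z_{i,k}-x^\star\rangle .
\]
Lipschitz continuity and Lemma~\ref{lem:est} bound $f_i(\bar x_k)-f_i(x^\star)$ by
\[
\langle h_{i,k},z_{i,k}-x^\star\rangle+L\mu_{i,k}+L\|x_{i,k}-\bar x_k\|+L\|x_{i,k}-z_{i,k}\| .
\]
By \eqref{eq:mix}, $\|x_k-z_k\|_n\le2E_k$. Averaging over $i$ thus gives
\begin{equation}\label{eq:onegap}
f(\bar x_k)-f(x^\star)\le A_k+\zeta_k+LD\sqrt{d/(k+1)}+3LE_k .
\end{equation}

\emph{Descent.} Let $V_k:=\|x_k-x^\star\|_n^2$. The point $\Pi_\X(z_{i,k}-\eta^\circ_kg_{i,k})$ lies within $|\eta_{i,k}-\eta^\circ_k|\,\|g_{i,k}\|$ of $x_{i,k+1}$, and $\|\cdot-x^\star\|^2$ is $2D$-Lipschitz on $\X$. Therefore
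\[
\|x_{i,k+1}-x^\star\|^2\le\|z_{i,k}-\eta^\circ_kg_{i,k}-x^\star\|^2+2D|\eta_{i,k}-\eta^\circ_k|\,\|g_{i,k}\| .
\]
Expand the square and average over $i$, using $\|z_k-x^\star\|_n^2\le V_k$. Multiplying by $\sqrt{\bar G_k}/2$ and summing gives
\[
\sum_{k<t}\bar r_kA_k\le\frac12\sum_{k<t}\sqrt{\bar G_k}\,(V_k-V_{k+1})
+\sum_{k<t}\frac{\bar r_k^2\|g_k\|_n^2}{2\sqrt{\bar G_k}}+D\mathcal M_t .
\]
By \eqref{eq:means}, $|V_k-V_0|\le2D\bar r_t$ for $k\le t$, so \eqref{eq:abel} bounds the first term on the right by $2D\bar r_t\Gamma$. The second is at most $D\bar r_t\sum_{k<t}(\sqrt{\bar G_k}-\sqrt{\bar G_{k-1}})\le D\bar r_t\Gamma$.

\emph{Noise.} The $\zeta_k$ are martingale differences with $\E\zeta_k^2\le D^2\,\E\|g_k-h_k\|_n^2\le2dL^2D^2$. Put $S_t:=\sum_{k<t}\zeta_k$ and $\mathcal N:=\max_{t\le T}|S_t|$. Doob's inequality $\E\mathcal N^2\le4\E S_T^2$ gives $\E\mathcal N\le2LD\sqrt{2dT}$. By \eqref{eq:abel} with $U_k=-S_k$, we have $\sum_{k<t}\bar r_k\zeta_k\le2\bar r_t\mathcal N$.

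Now multiply \eqref{eq:onegap} by $\bar r_k$ and sum over $k<t$. By convexity, the left side is at least $R_t(f(\tilde x_t)-f(x^\star))$. For the last two terms on the right, use $\bar r_k\le\bar r_t$ and $\sum_{k<T}(k+1)^{-1/2}\le2\sqrt T$. \qed
\end{proof}

\subsection{Consensus error and stepsize mismatch}

\begin{proof}[of Lemma~\ref{lem:cons}]
We use the standard recursion, as does \cite{cr}. The mean of a family minimizes the mean squared distance to its members, and $\Pi_\X$ fixes $\bar x_k$. Since $\eta_{i,k}\|g_{i,k}\|\le D\gamma_{i,k}$,
\[
E_{k+1}\le\|x_{k+1}-\bar x_k\|_n\le\|z_k-\bar x_k\|_n+D\|\gamma_k\|_n\le\sigma E_k+D\|\gamma_k\|_n .
\]
As $E_0=0$, summation gives $(1-\sigma)\sum_{k<T}E_k\le D\sum_{k<T}\|\gamma_k\|_n$. Apply Cauchy--Schwarz and \eqref{eq:gamma}. \qed
\end{proof}

The next proof rests on the fact that mixing increases entropy by at least a Dirichlet form of the square root. This is known from the theory of Markov chains \cite{miclo}, and we include the derivation.

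\begin{proof}[of Lemma~\ref{lem:scalar}]
Let $\Psi(y):=\avg y_i\log(eb/y_i)$. On $[a,b]^n$ this function is nondecreasing in each entry, and $0\le\Psi(y)\le\bar y\log(eb/a)$. Fix $y\in[a,b]^n$ and put $m:=Wy$, $u:=\sqrt y$. Using $\log s\ge2(1-s^{-1/2})$ and then $2\sqrt{m_i}(Wu)_i\le m_i+(Wu)_i^2$, we get
\begin{align*}
\Psi(Wy)-\Psi(y)&=\frac1n\sum_{i,j}w_{ij}\,y_j\log\frac{y_j}{m_i}
\ \ge\ 2\bar y-\frac2n\sum_i\sqrt{m_i}\,(Wu)_i\\
&\ge\|u\|_n^2-\|Wu\|_n^2
\ \ge\ (1-\sigma^2)\|u-\bar u\|_n^2 ,
\end{align*}
where the last step uses \eqref{eq:mix}. Since $0\le\bar u\le\sqrt{\bar y}$,
\[
\|u-\sqrt{\bar y}\|_n^2=2\bar y-2\bar u\sqrt{\bar y}\le2(\bar y-\bar u^2)=2\|u-\bar u\|_n^2 .
\]
Apply these bounds to each $y_k$. Because $\Psi(Wy_k)\le\Psi(y_{k+1})$ for $k<K$,
\[
\frac{1-\sigma}2\sum_{k=0}^K\bigl\|\sqrt{y_k}-\sqrt{\bar y_k}\bigr\|_n^2
\le\Psi(Wy_K)-\Psi(y_0)\le\bar y_K\log\frac{eb}a .
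\]
This is the claim. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:mismatch}]
Put $p_{i,k}:=|\sqrt{r_{i,k}}-\sqrt{\bar r_k}|$ and $q_{i,k}:=|\sqrt{G_{i,k}}-\sqrt{\bar G_k}|$. We have $r_{k+1}=W\hat r_{k+1}\ge Wr_k$ and, by the tracked rule, $G_{k+1}\ge WG_k$. Lemma~\ref{lem:scalar} with the ranges \eqref{eq:range} gives
\begin{equation}\label{eq:pq}
\sum_{k<t}\|p_k\|_n^2\le\frac{2\bar r_t\Lambda}{1-\sigma},\qquad
\sum_{k<t}\|q_k\|_n^2\le\frac{2\Gamma^2\Lambda}{1-\sigma}.
\end{equation}
Fix $i$ and $k<t$, and drop these indices from $p,q,\gamma$. Since $|r_{i,k}-\bar r_k|\le p^2+2p\sqrt{\bar r_t}$ and $\gamma\le1$,
\begin{align*}
\sqrt{\bar G_k}\,|\eta_{i,k}-\eta^\circ_k|\,\|g_{i,k}\|
&=\bigl|r_{i,k}\sqrt{\bar G_k}-\bar r_k\sqrt{G_{i,k}}\bigr|\,\gamma\\
&\le\Gamma\,|r_{i,k}-\bar r_k|\,\gamma+\bar r_t\,q\gamma\\
&\le\Gamma\,(2p^2+\bar r_t\gamma^2)+\bar r_t\Bigl(\frac{q^2}{2\Gamma}+\frac{\Gamma\gamma^2}2\Bigr).
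\end{align*}
Average over $i$ and sum over $k<t$. By \eqref{eq:pq} and \eqref{eq:gamma}, the total is at most $(4+1+\frac32)\,\bar r_t\Gamma\Lambda/(1-\sigma)$. \qed
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[of Theorem~\ref{thm:counter}]
The assumptions hold with $L=3$, $D=2$ and $\X^+=\R$. We have $f(x)=x/3$ and $x^\star=-1$. For either direction $v_{i,t}=\pm1$, the estimators are $g_{1,t}=3$ and $g_{2,t}=g_{3,t}=-1$. Since $W=J$, all agents have $z_{i,t}=\bar x_t$ and $r_{i,t}=\bar r_t\in[r_\epsilon,1]$. Before projection, agent 1 moves from $\bar x_t$ to the left by $\alpha_t$, and the other two move to the right by $\alpha_t'$, where
\[
\alpha_t=\frac{3\bar r_t}{\sqrt{r_\epsilon^2+9(t+1)}}\le\frac{\bar r_t}{\sqrt{t+1}},\qquad
\alpha_t'=\frac{\bar r_t}{\sqrt{r_\epsilon^2+t+1}}\ge\frac{\bar r_t}{\sqrt{2(t+1)}} .
\]
In particular $\alpha_t\le1$ and $\alpha_t\le2\alpha_t'$.

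We show by induction that $\bar x_t\ge0$, starting from $\bar x_0=0$. Suppose $\bar x_t\ge0$. If $\bar x_t+\alpha_t'\le1$, no projection is active and $\bar x_{t+1}=\bar x_t+(2\alpha_t'-\alpha_t)/3\ge0$. Otherwise agents 2 and 3 land at $1$, and $\bar x_{t+1}\ge(-1+1+1)/3>0$. Thus $\tilde x_t\ge0$, and $f(\tilde x_t)-f(x^\star)=(\tilde x_t+1)/3\ge1/3$. \qed
\end{proof}

\begin{remark}
The error in \cite{cr} lies in its Lemma~1, which claims $\sum_{k<t}\bar r_kA_k\le3D\bar r_t\max_i\sqrt{G_{i,t-1}}$. In the example the left side is at least $tr_\epsilon/3$, while the right side is at most $6\sqrt{1+9t}$. The proof there replaces $\sqrt{G_{i,k}}$ by $\max_j\sqrt{G_{j,k}}$ in front of a difference that can be negative. It also treats a sum $\sum_ic_i(\bar r_k-r_{i,k})$ as zero although the coefficients $c_i$ depend on $i$.
\end{remark}

\begin{proof}[of Theorem~\ref{thm:rate}]
Let $\beta_t:=R_t/\bar r_t$, so that $\beta_0=0$ and $\beta_t\le\beta_\tau$ for $t\le T$. We first bound $\beta_\tau$ from below, by a variant of a lemma in \cite{dog}. Since $\beta_{t+1}=(\beta_t+1)\bar r_t/\bar r_{t+1}$,
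\[
1+\beta_t-\beta_{t+1}=(\beta_t+1)\Bigl(1-\frac{\bar r_t}{\bar r_{t+1}}\Bigr)\le(\beta_\tau+1)\log\frac{\bar r_{t+1}}{\bar r_t}.
\]
Summing over $t<T$ gives $T\le\beta_T+(\beta_\tau+1)\log(D/r_\epsilon)\le(\beta_\tau+1)\lambda$.

Let $\Delta:=f(\bar x_{\rm out})-f(x^\star)\in[0,LD]$. Lemmas~\ref{lem:gap}, \ref{lem:cons} and~\ref{lem:mismatch} hold pathwise for all $t\le T$, so they apply at the random time $\tau$. They give
\[
\frac{T\Delta}\lambda\le\beta_\tau\Delta+LD
\le\frac{10D\Gamma\Lambda}{1-\sigma}+2\mathcal N+2LD\sqrt{dT}+\frac{3LD\sqrt{T\Lambda}}{1-\sigma}+LD .
\]
By \eqref{eq:means} and Lemma~\ref{lem:est}, $\E\Gamma\le(\E\bar G_{T-1})^{1/2}\le r_\epsilon+L\sqrt{2dT}$. Taking expectations and using $\Lambda\ge1$, we obtain
\[
\frac{T\,\E\Delta}\lambda\le\frac\Lambda{1-\sigma}\Bigl(10Dr_\epsilon+(14\sqrt2+6)LD\sqrt{dT}\Bigr).
\]
This proves \eqref{eq:rate}, because $14\sqrt2+6<26$. Finally, $\Delta\ge0$ implies $\E[\Delta\mid B]\le\E\Delta/\Prob(B)$ for every event $B$ of positive probability. \qed
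\end{proof}

\end{document}
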